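# A Spare Actuator Removes Spurious Minima from a Class of Bilevel Co-Design Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies global optimality in the joint design of a linear plant, its actuators, and its optimal control. The plant depends affinely on the design parameters, which act on the state matrix through the penalized outputs. Parameters, outputs, and existing inputs may obey arbitrary convex constraints. Further actuators are shaped freely at a quadratic price, and their inputs are unconstrained. We prove that every local minimizer is global under two conditions. First, the price of the plant is at least as strongly convex as that of the actuators. Second, the designed actuators outnumber the penalized outputs plus the non-contracting directions hidden from those outputs. Both conditions are sharp in the worst case: any smaller convexity modulus admits NP-hard problems, and one actuator fewer admits exponentially many spurious minimizers. If there are no output constraints, the price is coercive, and the steps are small, then bilevel proximal gradient descent with one inner iteration and an actuator exchange step approaches the optimal cost at rate $O(1/\ell)$. It is also input-to-state stable for small gradient errors.

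**Keywords:** Control co-design, Bilevel optimization, Global optimality, Input-to-state stability, Proximal gradient descent.

## 1. Introduction

Control co-design (Fathy et al., 2001; Garcia-Sanz, 2019) selects a plant together with its control. In the nested formulation, an inner loop solves an optimal control problem and an outer loop moves the plant along the gradient of the optimal cost. Design variables multiply states and inputs, so the outer problem is nonconvex even for linear dynamics and quadratic costs. Its gradients can be computed efficiently (see, e.g., He et al., 2026; Ramadan et al., 2026), but they do not tell whether a better design exists.

Cunis and Kolmanovsky (2022) used input-to-state stability (ISS) to analyze a bilevel proximal gradient scheme with sufficiently many inner iterations. Their result assumes that every stationary design is optimal. They verified this for parameters that enter the dynamics additively, where the problem is convex, and left open which other linear-quadratic problems qualify. The assumption fails once a freely shaped actuator is of any use, because the cost is even in that actuator and hence stationary at zero. Two questions remain: when is every *local minimizer* global, and does an inexact bilevel scheme then find one?

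We answer both questions for a class of problems in which the state and input matrices are designed together. The plant is affine in its parameters, the state matrix is modified through the penalized outputs, and $s$ actuators with unconstrained inputs are shaped freely. The answer involves a convexity condition on the price of the plant and an index $s_\star$. If the nominal plant is a strict contraction, $s_\star$ is the number of penalized outputs, whatever the state dimension and horizon.

- Under the price condition and for $s>s_\star$, every local minimizer is global (Theorem 1). Convex constraints on the parameters, outputs, and remaining inputs are allowed, with no constraint qualification.
- Neither the constant in the price condition nor the threshold $s_\star$ can be improved over this class (Theorem 2).
- If, in addition, the outputs are unconstrained and the price is coercive, one inner iteration with small steps suffices to approach the global optimum, with an ISS estimate on each sublevel set (Theorem 3). This requires a step that exchanges the least used actuator. For unconstrained problems with analytic price, the scheme without that step succeeds from almost every initial point (Proposition 2).

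The closest result in control known to us is that of Belabbas (2016). It gives a unique local minimum for the design of orthonormal sensors or actuators for a fixed stable plant, with generic positive definite weights and small gain. Trélat and Zuazua (2026) compare low-rank actuators with a semidefinite relaxation for worst-case control of a fixed plant. Landscape results in policy optimization (Fazel et al., 2018; Zheng and Tang, 2026) also keep the plant fixed. We know of no earlier theorem that excludes spurious minimizers when the plant and actuators are designed jointly under constraints.

Several ingredients are borrowed. That a spare column can certify global optimality is due to Burer and Monteiro (2003) and Journée et al. (2010), whose rank-one escape step inspires our exchange step. Generic guarantees of this type need a rank of the order of the square root of the number of constraints (Boumal et al., 2020). Legat et al. (2023) showed that rank two suffices for univariate sums of squares, a close relative of our single-output threshold. The rank reduction and zero reflection used below are state-space forms of classical spectral factorization (see Lindquist and Picci, 2015). Our contributions are to absorb the bilinear terms of plant design into the actuators, and to show that one spare actuator lets the rank reduction be performed *locally*.

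**Notation.** The Euclidean and Frobenius norms are $|\cdot|$, with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the spectral norm. The semidefinite order is $\succeq$, and $t_+=\max\{t,0\}$. We write $[X,Y]$ and $(X;Y)$ for horizontal and vertical concatenation. The point $\operatorname{prox}_h(x)$ minimizes $h+\frac12|\cdot-x|^2$. Local minimizers have finite value by convention and are called *spurious* if they are not global.

## 2. Preliminaries

We use the following factorization result twice.

**Property 1** (Douglas, 1966). *If $XX^\top\preceq YY^\top$, then $X=Y\Theta$ for some $\Theta$ with $\|\Theta\|\le1$.*

### 2.1 Problem Statement

Consider the system

$$x_{k+1}=A(p)x_k+B(p)u_k+e(p)+Dv_k,\qquad y_k=Cx_k, \tag{1}$$

where $x_0$ is given and $C\in\mathbb R^{q\times n}$ has rank $q$. The design consists of the parameter $p\in\mathbb R^l$ and the actuator matrix $D\in\mathbb R^{n\times s}$. To treat $r\ge1$ initial conditions at once, all signals have $r$ columns. The parameter $p$ or the input $u$ may be absent.

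Collect $\mathbf u=[u_0,\dots,u_{N-1}]$, $\mathbf v=[v_0,\dots,v_{N-1}]$, and $\mathbf y=[y_1,\dots,y_N]$, and let

$$J=\tfrac12\big(|\mathbf y|^2+|\mathbf u|^2+|\mathbf v|^2\big).$$

Constant state and input weights are absorbed into $C$ and the input coordinates. Let $U$ and $P$ be proper, convex, lower semicontinuous functions with values in $[0,\infty]$, and let $\alpha>0$. Define

$$\bar J(p,D)=\inf_{\mathbf u,\mathbf v}\ J+U(\mathbf u,\mathbf y),\qquad F(p,D)=\bar J(p,D)+P(p)+\tfrac\alpha2|D|^2 .$$

These definitions make sense for any number of columns of $D$.

**Problem 1.** Minimize $F(p,D)$ over $\mathbb R^l\times\mathbb R^{n\times s}$.

**Assumption 1.** $A(p)=A_0+L(p)C$, and the maps $L$, $B$, and $e$ are affine.

If the whole state is penalized ($q=n$), every affine $A(p)$ has this form. We write $M(p)=[L(p),B(p)]$ and $\phi_k=(y_k;u_k)$, so that

$$x_{k+1}=A_0x_k+M(p)\phi_k+e(p)+Dv_k. \tag{2}$$

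**Assumption 2.** The function $p\mapsto P(p)-\frac\alpha2|M(p)|^2$ is convex.

This condition involves neither $x_0$ nor $N$ nor the stability of the plant. It is preserved by adding convex constraints on $p$, and it always holds when $p$ enters only through $e$.

For the algorithm, suppose that $U$ depends on $\mathbf u$ alone. Let $\chi=(\mathbf u,\mathbf v,p,D)$ and

$$f(\chi)=J+\tfrac\alpha2|D|^2,\qquad \Phi(\chi)=f(\chi)+U(\mathbf u)+P(p).$$

The function $f$ is a polynomial. Following Cunis and Kolmanovsky (2022), one outer iteration consists of $\kappa\ge1$ warm-started inner steps

$$\mathbf u\leftarrow\operatorname{prox}_{\mu U}(\mathbf u-\mu\nabla_{\mathbf u}f),\qquad \mathbf v\leftarrow\mathbf v-\mu\nabla_{\mathbf v}f, \tag{3a}$$

followed by one outer step

$$p\leftarrow\operatorname{prox}_{\nu P}\big(p-\nu(\nabla_pf+d_p)\big),\qquad D\leftarrow D-\nu(\nabla_Df+d_D). \tag{3b}$$

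The two updates in each line are simultaneous, and $d=(d_p,d_D)$ is an error in the gradient.

### 2.2 Actuator Index

**Definition 1.** The *actuator index* $s_\star$ is the smallest codimension in $\mathbb R^n$ of a subspace $Z\subseteq\ker C$ such that $|A_0z|<|z|$ for all nonzero $z\in Z$.

Equivalently, $s_\star$ is $q$ plus the number of singular values of $A_0|_{\ker C}$ that are at least one. We fix a subspace $Z$ of codimension $s_\star$ and a constant $c\in(0,1]$ with

$$|A_0z|^2\le(1-c)|z|^2\quad\text{for all }z\in Z. \tag{4}$$

Note that $A(p)z=A_0z$ on $Z$ and that $(I+A_0)Z$ also has codimension $s_\star$.

For example, a sampled heat conduction model with $\|A_0\|<1$ and $q$ monitored nodes has $s_\star=q$ on every mesh.

### 2.3 Sensitivity of Optimal Control

Along any trajectory of (1), define the costates by $\lambda_{N+1}=0$ and

$$\lambda_k=A(p)^\top\lambda_{k+1}+C^\top y_k,\qquad k=N,\dots,1.$$

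Put $\Lambda=[\lambda_1,\dots,\lambda_N]$. For any sequence $\xi_k$ with $\xi_0=0$, summation by parts gives

$$\sum_{k=1}^N\langle y_k,C\xi_k\rangle=\sum_{k=0}^{N-1}\langle\lambda_{k+1},\xi_{k+1}-A(p)\xi_k\rangle. \tag{5}$$

Hence $\Lambda$ is the gradient of $\frac12|\mathbf y|^2$ with respect to the product $D\mathbf v$, and

$$\nabla_{\mathbf v}f=\mathbf v+D^\top\Lambda,\qquad \nabla_Df=\alpha D+\Lambda\mathbf v^\top. \tag{6}$$

For $z\in Z$ we have $\lambda_k^\top z=\lambda_{k+1}^\top A_0z$, and therefore

$$|\Lambda^\top z|\le|\Lambda^\top A_0z|. \tag{7}$$

## 3. Landscape Analysis

Assumptions 1 and 2 hold from now on unless stated otherwise. We first show that a suboptimal design can be improved by a small change if additional actuators are allowed. We then remove the additional actuators while staying close to the given design.

### 3.1 Interpolated Designs

**Lemma 1.** *Let $(p_0,D_0)$ and $(p_1,D_1)$ have finite cost, with any numbers of actuators. For $t\in(0,1)$ put $p_t=(1-t)p_0+tp_1$, $\Delta M=M(p_1)-M(p_0)$, and*

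$$D_t=\big[\sqrt{1-t}\,D_0,\ \sqrt t\,D_1,\ \sqrt{t(1-t)}\,\Delta M\big].$$

*Then $F(p_t,D_t)\le(1-t)F(p_0,D_0)+tF(p_1,D_1)$.*

*Proof.* Take trajectories of finite cost for the two designs, marked by superscripts $0$ and $1$. Let $x^t,u^t,y^t,\phi^t$ be their convex combinations, and let $\Delta$ denote their differences. We have

$$(1-t)M(p_0)\phi^0_k+tM(p_1)\phi^1_k=M(p_t)\phi_k^t+t(1-t)\Delta M\,\Delta\phi_k .$$

By (2), $x^t$ is the trajectory of the design $(p_t,D_t)$ under the inputs $u^t$ and

$$v^t_k=\big(\sqrt{1-t}\,v_k^0;\ \sqrt t\,v^1_k;\ \sqrt{t(1-t)}\,\Delta\phi_k\big).$$

Compare each part of the cost with the convex combination of its two endpoint values. The term $|\mathbf v|^2$ is larger by $t(1-t)\sum_{k<N}|\Delta\phi_k|^2$. The term $|\mathbf y|^2+|\mathbf u|^2$ is smaller by $t(1-t)(|\Delta\mathbf y|^2+|\Delta\mathbf u|^2)$, which is at least as much because $\Delta y_0=0$.

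Similarly, $\frac\alpha2|D|^2$ is larger by $\frac\alpha2t(1-t)|\Delta M|^2$, and $P$ is smaller by at least this amount by Assumption 2. Finally, $U$ is convex. Taking the infimum over the two trajectories proves the claim. ∎

### 3.2 Dominating Actuators

Let $\mathcal Z$ be the cone of matrices $\Pi\succeq0$ with range in $Z$, and put $\mathcal S(\Pi)=A_0\Pi A_0^\top-\Pi$. By (4),

$$\operatorname{tr}\mathcal S(\Pi)\le-c\operatorname{tr}\Pi\quad\text{for all }\Pi\in\mathcal Z. \tag{8}$$

**Definition 2.** $D'$ *dominates* $D$ if $D'D'^\top\succeq DD^\top+\mathcal S(\Pi)$ for some $\Pi\in\mathcal Z$. The two matrices may have different numbers of columns.

The idea is that a push along $z\in Z$ is not yet visible in the output. It can therefore be postponed by one step and applied along the shorter vector $A_0z$.

**Lemma 2.** *If $D'$ dominates $D$, then $\bar J(p,D')\le\bar J(p,D)$ for all $p$.*

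*Proof.* Write $\Pi=VV^\top$. Property 1 gives $[D,A_0V]=[D',V]\Theta$ with $\|\Theta\|\le1$. Given a trajectory $(x,u,v)$ for $D$, define

$$(v'_k;\xi_{k+1})=\Theta\,(v_k;\xi_k),\qquad\xi_0=0 .$$

Then $Dv_k+A_0V\xi_k=D'v'_k+V\xi_{k+1}$. Since $A(p)V=A_0V$, the sequence $x'_k=x_k-V\xi_k$ is the trajectory for $D'$ under the inputs $(u,v')$. It has the same outputs because $CV=0$. Summing $|v'_k|^2+|\xi_{k+1}|^2\le|v_k|^2+|\xi_k|^2$ gives $|\mathbf v'|\le|\mathbf v|$. ∎

The following alternative is the core of the analysis.

**Proposition 1.** *Let $s>s_\star$ and $D\in\mathbb R^{n\times s}$. At least one of the following holds.*

*(i) Every neighborhood of $D$ in $\mathbb R^{n\times s}$ contains a matrix $D'$ that dominates $D$ and satisfies $|D'|<|D|$.*

*(ii) For every sequence $\hat D_j$, with any numbers of columns, such that $\hat D_j\hat D_j^\top\to DD^\top$, there are $D_j\in\mathbb R^{n\times s}$ such that $D_j\to D$, $D_j$ dominates $\hat D_j$, and $|D_j|\le|\hat D_j|$.*

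*Proof.* For $G\succeq0$ let

$$\mathcal C(G)=\{\Pi\in\mathcal Z: G+\mathcal S(\Pi)\succeq0\}.$$

This set contains $0$. It is compact, since its elements satisfy $c\operatorname{tr}\Pi\le\operatorname{tr}G$ by (8).

*Case 1: $\mathcal C(DD^\top)=\{0\}$.* We prove (ii). Let $\Pi_j$ have maximal trace in $\mathcal C(\hat D_j\hat D_j^\top)$, and put

$$G_j=\hat D_j\hat D_j^\top+\mathcal S(\Pi_j)\succeq0.$$

Suppose the range of $G_j$ contained a nonzero $z\in Z$. Then $G_j\succeq\varepsilon zz^\top$ for some $\varepsilon>0$, and $\Pi_j+\varepsilon zz^\top$ would contradict maximality. Thus $\operatorname{rank}G_j\le s_\star$.

The sequence $\Pi_j$ is bounded and its cluster points lie in $\mathcal C(DD^\top)$. Hence $\Pi_j\to0$ and $G_j\to DD^\top$.

Among the matrices $D_j\in\mathbb R^{n\times s}$ with $D_jD_j^\top=G_j$, choose one closest to $D$. It dominates $\hat D_j$, and $|D_j|\le|\hat D_j|$ by (8). Any cluster point $D_\infty$ of this bounded sequence satisfies $D_\infty D_\infty^\top=DD^\top$, so $D=D_\infty O$ for an orthogonal matrix $O$. Along the corresponding subsequence, $|D_j-D|\le|D_jO-D|\to0$. Therefore $D_j\to D$.

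*Case 2: $\mathcal C(DD^\top)$ contains some $\Pi\ne0$.* We prove (i). It suffices to find a nonzero $\Pi_0\in\mathcal Z$, a matrix $H$, and a vector $h$ with

$$\mathcal S(\Pi_0)=hh^\top-DH^\top-HD^\top, \tag{9}$$

where either $h=0$, or $Dw=0$ for some unit vector $w$. In the latter case, replacing $H$ by $H(I-ww^\top)$ preserves (9) and gives $Hw=0$. In both cases, $D'=D-tH+\sqrt t\,hw^\top$ satisfies

$$D'D'^\top=DD^\top+\mathcal S(t\Pi_0)+t^2HH^\top .$$

So $D'$ dominates $D$, and $|D'|<|D|$ for small $t>0$ by (8).

Suppose first that $D$ has rank $s$. As $s>s_\star$, its range meets $(I+A_0)Z$ nontrivially, say $Da=(I+A_0)z$ with $z\neq0$. Then (9) holds with

$$\Pi_0=zz^\top,\qquad h=0,\qquad H=\tfrac12(I-A_0)za^\top .$$

Otherwise, there is a unit vector $w\in\ker D$. Write $\Pi=VV^\top$ with $V$ injective. Since $VV^\top\preceq DD^\top+A_0VV^\top A_0^\top$, Property 1 yields

$$V=DE+A_0VT,\qquad E^\top E+T^\top T\preceq I. \tag{10}$$

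All eigenvalues of $T$ lie in the open unit disc. Indeed, if $T\eta=\zeta\eta$ with $|\zeta|=1$, then $E\eta=0$ and so $V\eta=\zeta A_0V\eta$. Applying (4) to real and imaginary parts gives $V\eta=0$, hence $\eta=0$.

Take any real $\eta\ne0$ and let $Y=\sum_{i\ge0}T^i\eta\eta^\top(T^\top)^i$, so that $Y-TYT^\top=\eta\eta^\top$. Put

$$\Pi_0=VYV^\top\ne0,\qquad H=\big(\tfrac12DE+A_0VT\big)YE^\top .$$

Substituting (10) into $\Pi_0$ gives

$$\Pi_0=DH^\top+HD^\top+A_0VTYT^\top V^\top A_0^\top .$$

Subtracting this from $A_0\Pi_0A_0^\top$ gives (9) with $h=A_0V\eta$. ∎

### 3.3 Global Optimality

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $s>s_\star$. Then every local minimizer of Problem 1 is global. Moreover, no design with any number of actuators has a smaller cost.*

*Proof.* Let $(p_0,D_0)$ be a local minimizer. By Lemma 2 and $\alpha>0$, alternative (i) of Proposition 1 is impossible at $D_0$. Hence (ii) holds.

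Suppose $F(p_1,D_1)<F(p_0,D_0)$ for some design with any number of actuators. The designs of Lemma 1 satisfy $F(p_t,D_t)<F(p_0,D_0)$. They also satisfy $p_t\to p_0$ and $D_tD_t^\top\to D_0D_0^\top$ as $t\to0$. Along a sequence $t\to0$, alternative (ii) and Lemma 2 provide $D'_t\in\mathbb R^{n\times s}$ with $D'_t\to D_0$ and

$$F(p_t,D'_t)\le F(p_t,D_t)<F(p_0,D_0).$$

This contradicts local minimality. ∎

**Remark 1.** The proof uses no derivatives or multipliers. It applies unchanged to $N=\infty$, with $U$ convex on square-summable sequences.

**Remark 2.** Every local minimizer is at least as good as the global optimum of the problem without designed actuators. If it has $D=0$, its parameter solves that problem globally.

### 3.4 Sharpness

**Theorem 2.** *Neither the price condition nor the bound on $s$ can be relaxed, in the following sense.*

*(a) Fix a rational $\theta\in[0,1)$ and any $s\ge1$. Require only that $P-\theta\frac\alpha2|M|^2$ be convex, in place of Assumption 2. Then spurious minimizers occur and Problem 1 is NP-hard, already for $n=N=r=1$ and $U=0$.*

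*(b) Let $1\le q\le s$ and $n\ge s+2$. There is an instance without $p$ and $u$, with $U=0$, $r=s$, and $s_\star=s$, that has at least $2^{n-s-1}-1$ spurious minimizers. No two of them are related by $D\mapsto DO$ with $O$ orthogonal.*

*Proof.* (a) Take $\alpha=C=1$, $A=0$, a constant $e$, and $B(p)=(\Gamma p)^\top$ for a matrix $\Gamma$. Let $P(p)=\frac\theta2|\Gamma p|^2$ on a box, and $P=\infty$ elsewhere. With $\tau=1+|\Gamma p|^2+|D|^2$, we have $\bar J=e^2/(2\tau)$ and

$$F=\frac{e^2}{2\tau}+\frac{\tau-1}2-\frac{1-\theta}2|\Gamma p|^2 .$$

Choose $e\ge1+|\Gamma p|^2$ on the whole box. The minimum over $D$ is attained at $\tau=e$, so

$$\min_DF(p,D)=e-\tfrac12-\tfrac{1-\theta}2|\Gamma p|^2 .$$

For $\Gamma=1$ and the box $[-1,2]$, the point $p=-1$ with an optimal $D$ is a spurious minimizer. For the oriented edge–vertex incidence matrix $\Gamma$ of a graph and the box $[-1,1]^l$, the maximum of $|\Gamma p|^2$ is four times the maximum cut. Computing it is NP-hard (Garey et al., 1976).

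Part (b) is proved in the appendix. ∎

The designed inputs must also be free to act. If $\mathbf v=0$ is imposed in the scalar example with $e=5$, then $(p,D)=(-1,0)$ is spurious even for $\theta=1$.

## 4. Stability Analysis

In this section, $s>s_\star$, the penalty $U$ depends on $\mathbf u$ alone, and $P$ is coercive, as it is when its domain is compact. Then $\Phi$ has compact sublevel sets and $\min\Phi=\min F$. We measure progress by

$$W(\chi)=\Phi(\chi)-\min\Phi,$$

which bounds $F(p,D)-\min F$ from above. We write $\partial\Phi$ for $\nabla f$ plus the convex subdifferential of $U+P$, and define

$$\sigma(\chi)=\big(\|\Lambda\|-\sqrt\alpha\big)_+ .$$

### 4.1 Optimality Residuals

The first lemma replaces the assumption that stationary points are optimal.

**Lemma 3.** *For every bounded set there is a constant $c_1$ such that*

$$W(\chi)\le c_1\big(|g|+\sigma(\chi)\big)$$

*for all $\chi$ in that set and all $g\in\partial\Phi(\chi)$.*

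*Proof.* Fix a minimizer $\chi'$ of $\Phi$, and let $\Delta$ denote the value at $\chi'$ minus the value at $\chi$. By (2),

$$\begin{aligned}\Delta x_{k+1}-A(p)\Delta x_k={}&B(p)\Delta u_k+D\Delta v_k+\Delta M\phi_k+\Delta e+\Delta Dv_k\\&+\Delta M\Delta\phi_k+\Delta D\Delta v_k .\end{aligned}$$

The first line on the right is linear in $\Delta\chi$ and the second is of higher order. With $\boldsymbol\phi=[\phi_0,\dots,\phi_{N-1}]$, identity (5) therefore gives the exact expansion

$$\begin{aligned}\Delta f-\langle\nabla f(\chi),\Delta\chi\rangle={}&\tfrac12\big(|\Delta\mathbf y|^2+|\Delta\mathbf u|^2+|\Delta\mathbf v|^2+\alpha|\Delta D|^2\big)\\&+\langle\Lambda,\Delta M\Delta\boldsymbol\phi+\Delta D\Delta\mathbf v\rangle .\end{aligned}$$

Put

$$S=|\Delta\mathbf y|^2+|\Delta\mathbf u|^2+|\Delta\mathbf v|^2+\alpha|\Delta D|^2+\alpha|\Delta M|^2.$$

By Young's inequality, the last inner product is at least $-\|\Lambda\|S/(2\sqrt\alpha)$. By Assumption 2, the subgradient inequality for $U+P$ holds with the additional term $\frac\alpha2|\Delta M|^2$. Hence

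$$-W(\chi)\ge\langle g,\Delta\chi\rangle+\tfrac12\big(1-\|\Lambda\|/\sqrt\alpha\big)S .$$

Both $|\Delta\chi|$ and $S$ are bounded on bounded sets, and the claim follows. ∎

The second lemma shows that some actuator is almost idle whenever the gradient is small.

**Lemma 4.** *For every bounded set there is a constant $c_2$ such that, on that set,*

$$\iota(\chi):=\min_{|w|=1}\big(|Dw|^2+|\mathbf v^\top w|^2\big)\le c_2\big(|\nabla_Df|^2+|\nabla_{\mathbf v}f|^2\big).$$

*Proof.* By (6),

$$R:=\alpha D-\Lambda\Lambda^\top D=\nabla_Df-\Lambda(\nabla_{\mathbf v}f)^\top .$$

Since $s>s_\star$, there are a unit vector $w$ and some $z\in Z$, possibly zero, with $Dw=(I+A_0)z$. From (4) and (7),

$$\begin{aligned}\langle Rw,(I-A_0)z\rangle&=\alpha\big(|z|^2-|A_0z|^2\big)+|\Lambda^\top A_0z|^2-|\Lambda^\top z|^2\\&\ge\alpha c|z|^2 .\end{aligned}$$

The left-hand side is at most $2|R||z|$. Thus $|Dw|\le2|z|\le4|R|/(\alpha c)$. Moreover, (6) gives $|\mathbf v^\top w|\le|\nabla_{\mathbf v}f|+\|\Lambda\||Dw|$. The claim follows because $\Lambda$ is bounded on bounded sets. ∎

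### 4.2 Interconnected Gradient Descent

For $d=0$, the set where $D=0$ and $\mathbf v=0$ is invariant under (3). Convergence from every initial point therefore requires a further step.

Let $\tilde\chi=(\mathbf u,\mathbf v,p,D)$ be the result of applying (3) to $\chi^\ell$. At $\tilde\chi$, let $w$ attain the minimum that defines $\iota$. Let $a$ and $b$ be leading unit singular vectors of $\Lambda$, so that $a^\top\Lambda b=\|\Lambda\|$. With $\tau=\nu\sigma(\tilde\chi)$, the *exchange step* proposes

$$\begin{aligned}D'&=D(I-ww^\top)+\alpha^{-1/4}\sqrt\tau\,aw^\top,\\ \mathbf v'&=(I-ww^\top)\mathbf v-\alpha^{1/4}\sqrt\tau\,wb^\top .\end{aligned} \tag{11}$$

We set $\chi^{\ell+1}=(\mathbf u,\mathbf v',p,D')$ if this lowers $\Phi$, and $\chi^{\ell+1}=\tilde\chi$ otherwise. The number of actuators stays fixed.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $s>s_\star$, let $U$ depend on $\mathbf u$ alone, and let $P$ be coercive. For every $\varrho>0$ there is $K\ge1$ such that, for all $\mu,\nu\in(0,1/(2K)]$, there are $c_0,\gamma,d_0>0$ with the following property. If $\kappa\ge1$, $W(\chi^0)\le\varrho$, and $\bar d:=\sup_\ell|d^\ell|\le d_0$, then the iterates of (3) and (11) satisfy*

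$$W(\chi^\ell)\le\max\Big\{\frac{W(\chi^0)}{1+c_0W(\chi^0)\,\ell},\ \gamma\bar d\Big\}\qquad\text{for all }\ell\ge0 .$$

*In particular, they approach the set of global minimizers if $d=0$.*

*Proof.* Consider a step (3a) or (3b) from the compact set $\{W\le\varrho\}$, with step size at most one and $|d|\le1$. Compare its result with its starting point in the definition of the proximity operator. Since $U,P\ge0$, the length of the step is uniformly bounded.

Let $\mathcal B$ be a closed ball containing $\{W\le\varrho\}$ and the results of all such steps. Choose $K\ge1$ to bound, on $\mathcal B$, both $\|\nabla^2f\|$ and the squared norm of the linear part of the map $D\mathbf v\mapsto\mathbf y$. Below, $\lesssim$ hides constants that do not depend on $\kappa$ or $\ell$.

Suppose $W(\chi^\ell)\le\varrho$ and $|d^\ell|\le1$. By the descent lemma (see, e.g., Bolte et al., 2014), an inner step $\Delta$ lowers $\Phi$ by at least $|\Delta|^2/(2\mu)$. The inner iterates thus remain in $\{W\le\varrho\}$, and $\tilde\chi\in\mathcal B$. The outer step $\Delta_{\rm o}$ lowers $\Phi$ by at least

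$$\frac{|\Delta_{\rm o}|^2}{2\nu}-|d^\ell||\Delta_{\rm o}|\ge\frac{|\Delta_{\rm o}|^2}{4\nu}-\nu|d^\ell|^2 .$$

Let $\Delta_{\rm i}$ be the last inner step and $\delta_{\rm e}\ge0$ the decrease in the exchange step. Then

$$\begin{aligned}\delta&:=W(\chi^\ell)-W(\chi^{\ell+1})+2\nu|d^\ell|^2\\&\ge\frac{|\Delta_{\rm i}|^2}{2\mu}+\frac{|\Delta_{\rm o}|^2}{4\nu}+\nu|d^\ell|^2+\delta_{\rm e}.\end{aligned}$$

The optimality conditions of the last inner step and of the outer step, together with Lipschitz continuity of $\nabla f$, provide $g\in\partial\Phi(\tilde\chi)$ with $|g|\lesssim|\Delta_{\rm i}|+|\Delta_{\rm o}|+|d^\ell|$. Thus $|g|^2\lesssim\delta$. Since $\nabla_Df$ and $\nabla_{\mathbf v}f$ are components of $g$, Lemma 4 gives $\iota(\tilde\chi)\lesssim\delta$.

The proposal (11) changes $D\mathbf v$ by

$$\Xi=-(Dw)(\mathbf v^\top w)^\top-\tau ab^\top,$$

and it raises $\frac12|\mathbf v|^2+\frac\alpha2|D|^2$ by at most $\sqrt\alpha\,\tau$. For some constant $c_3$, the change in $\Phi$ is therefore at most

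$$\begin{aligned}\sqrt\alpha\,\tau+\langle\Lambda,\Xi\rangle+\tfrac K2|\Xi|^2&\le-\tau\sigma+K\tau^2+c_3\iota\\&\le-\tfrac\nu2\sigma^2+c_3\iota,\end{aligned}$$

with $\sigma$ and $\iota$ evaluated at $\tilde\chi$. Hence $\frac\nu2\sigma^2\le\delta_{\rm e}+c_3\iota\lesssim\delta$.

Lemma 3 now yields $W(\chi^{\ell+1})^2\le W(\tilde\chi)^2\lesssim\delta$. Writing $W_\ell=W(\chi^\ell)$, we obtain a constant $c_4>0$ and the dissipation inequality

$$W_{\ell+1}+c_4W_{\ell+1}^2\le W_\ell+2\nu|d^\ell|^2. \tag{12}$$

Choose $d_0\le1$ with $2\nu d_0^2\le c_4\varrho^2$. Then (12) gives $W_{\ell+1}\le\varrho$, so (12) holds for all $\ell$ by induction.

Let $\gamma=2\sqrt{\nu/c_4}$. If $W_{\ell+1}>\gamma\bar d$, then (12) gives $W_{\ell+1}+\frac{c_4}2W_{\ell+1}^2\le W_\ell$. It follows that $W_\ell>\gamma\bar d$ and

$$\frac1{W_{\ell+1}}-\frac1{W_\ell}\ge\frac{c_4}{2+c_4\varrho}=:c_0 .$$

Repeating this argument back to $\ell=0$ proves the estimate. The last claim follows from compactness of $\{W\le\varrho\}$ and lower semicontinuity of $W$. ∎

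The level $\varrho$ is arbitrary. The step sizes and constants depend on it and on the problem data, including $n$ and $N$.

## 5. Special Case

For smooth unconstrained problems, the exchange step can be omitted.

**Proposition 2.** *In the setting of Theorem 3, let $U=0$ and $d=0$, and let $P$ be real analytic on $\mathbb R^l$. For every $\kappa\ge1$ and almost every $\chi^0$ with $W(\chi^0)<\varrho$, the iterates of (3) alone converge to a global minimizer.*

*Proof.* The inner cost is a strongly convex quadratic, with Hessian $H$, say. Successive inner steps differ by the factor $I-\mu H\succeq0$, so the last one is no longer than their sum. The estimates in the previous proof thus give constants $c_5,c_6>0$ with

$$\begin{aligned}\Phi(\chi^{\ell+1})+c_5|\chi^{\ell+1}-\chi^\ell|^2&\le\Phi(\chi^\ell),\\ |\nabla\Phi(\chi^{\ell+1})|&\le c_6|\chi^{\ell+1}-\chi^\ell| .\end{aligned}$$

For analytic $\Phi$, a bounded sequence with these properties converges to a stationary point (Attouch et al., 2013, Theorem 2.9).

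Consider a stationary point that is not optimal. Lemma 3 gives $\|\Lambda\|>\sqrt\alpha$, and Lemma 4 gives a unit vector $w$ with $Dw=0$ and $\mathbf v^\top w=0$. With $a,b$ as in (11), perturb $D$ by $t_1aw^\top$ and $\mathbf v$ by $-t_2wb^\top$. To first order, this leaves $D\mathbf v$ unchanged, and hence also $\Lambda$, $\nabla_{\mathbf u}f$, and $\nabla_pf$.

By (6), the linearization of (3) preserves this plane of perturbations. With $\rho=(1-\mu)^\kappa$, it acts as

$$t_2^+=\rho t_2+(1-\rho)\|\Lambda\|t_1,\qquad t_1^+=(1-\nu\alpha)t_1+\nu\|\Lambda\|t_2^+ .$$

The characteristic polynomial of this map has the value $\nu(1-\rho)(\alpha-\|\Lambda\|^2)<0$ at $1$. It therefore has a root larger than one.

The update (3) maps the open set $\{W<\varrho\}$ smoothly into itself. Its Jacobian is nonsingular, because $\mu K,\nu K<1$ and $\operatorname{prox}_{\nu P}$ is a diffeomorphism. For such a map, the initial points that converge to a fixed point with an eigenvalue outside the closed unit disc form a null set (Lee et al., 2019, Theorem 2). ∎

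For instance, take $C=I$, omit $u$, let $p$ consist of all entries of $A-A_0$, and let $P=\frac\beta2|A-A_0|^2$ with $\beta\ge\alpha$. Then both system matrices are designed entirely. With $n+1$ actuators and small steps, alternating single gradient steps almost always find the best plant, even if $A_0$ is unstable.

## 6. Conclusion

For affine linear-quadratic co-design with freely shaped actuators, a price condition and one actuator beyond the index $s_\star$ exclude all spurious minimizers. Both conditions are sharp over the class considered, though not necessarily for each plant. Without output constraints, and with a coercive price, a bilevel scheme with one inner iteration and an exchange step approaches the global optimum robustly. Restricted actuator directions, saturation of the designed inputs, and nonlinear parameter dependence are not covered.

## Appendix

We prove Theorem 2(b). The construction makes the zeros of a transfer matrix separate a sublevel set of $F$ into many pieces.

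*The plant.* Let $h=n-s-1\ge1$, and let superscripts denote rows. For $\beta\ge1$, consider

$$x^i_{k+1}=a_ix_k^{i+1}+D^iv_k,\qquad i=1,\dots,n,$$

where $x^{n+1}=0$, $a_i=\beta$ for $i<s$, and $a_i=\frac12$ for $i\ge s$. The outputs are the first $q$ rows, and $r=s$. Then $s_\star=s$, and we may take $Z=\{z:z^1=\dots=z^s=0\}$.

For $X\in\mathbb R^{n\times s}$, let $\mathcal T_X(\zeta)$ be the $s\times s$ polynomial matrix with rows

$$X^1,\ \dots,\ X^{s-1},\ \sum_{j=0}^{h+1}(\zeta/2)^jX^{s+j}.$$

Let $\pi(\zeta)=\prod_{i=1}^h(\zeta-\zeta_i)$, with distinct roots in $(-1,1)$ to be fixed below. Define $X$ by $\mathcal T_X=\operatorname{diag}(1,\dots,1,\pi)$. Since $X^n=0$, we can choose $x_0$ with $A_0x_0=X$. Write $V(\zeta)=\sum_kv_k\zeta^k$. Then $x_1=X+Dv_0$, and

$$x^s_{k+1}\text{ is the coefficient of }\zeta^k\text{ in the last row of }\mathcal T_X+\mathcal T_DV. \tag{A.1}$$

*Designs of low cost.* For $\mathcal I\subseteq\{1,\dots,h\}$, let $\pi_{\mathcal I}=\prod_{i\in\mathcal I}(\zeta-\zeta_i)$. For $N>h$, define a design $D_{\mathcal I}$ and an input by

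$$\begin{aligned}\mathcal T_{D_{\mathcal I}}&=\alpha^{-1/4}\operatorname{diag}(1,\dots,1,\pi_{\mathcal I}),\\ V&=-\alpha^{1/4}\operatorname{diag}(1,\dots,1,\pi/\pi_{\mathcal I}).\end{aligned}$$

The first $s$ rows of the state then vanish for all $k\ge1$. Hence $F(D_{\mathcal I})\le K_0\sqrt\alpha$, where $K_0$ depends only on $s$ and $h$.

Put $\rho=1/(4K_0+1)$. Now fix the roots $\zeta_i$, together with disjoint closed discs centered at them, inside $\{|\zeta|<\rho\}$. The function $F$ is continuous and coercive, so

$$\mathcal D=\{D:F(D)\le2K_0\sqrt\alpha\}$$

is compact. For $D\in\mathcal D$, the optimal trajectory satisfies

$$|\mathbf y|^2\le4K_0\sqrt\alpha,\qquad|D||\mathbf v|\le2K_0. \tag{A.2}$$

**Lemma 5.** *If $\beta$, $N$, and $1/\alpha$ are sufficiently large, then $\det\mathcal T_D$ has no zero on the boundaries of the discs for any $D\in\mathcal D$.*

*Proof.* Suppose there are counterexamples with $\beta,N,1/\alpha\to\infty$, and take their optimal inputs. Rescaling $(D,\mathbf v)$ to $(tD,\mathbf v/t)$ changes neither the states nor the zeros. By (A.2), we may thus assume $|D|\le1$ and $|\mathbf v|\le2K_0$. Along a subsequence, $D$ and every $v_k$ converge, and $V$ converges locally uniformly in the unit disc. The limit of $\det\mathcal T_D$ still vanishes at some boundary point.

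For each fixed $k\ge1$, (A.2) gives $x^1_k\to0$. The identity $\beta x_k^{i+1}=x_{k+1}^i-D^iv_k$, valid for $i<s$, then shows inductively that $x_k^i\to0$ for all $i\le s$.

Consider the limit. By (A.1), the last row of $\mathcal T_DV$ is $(0,\dots,0,-\pi)$. Its first $s-1$ rows equal $-[I,0]$ at $\zeta=0$, because $x_1=X+Dv_0$. For $|\zeta|\le\rho$, they differ from this value by at most $2K_0\rho/(1-\rho)=\frac12$. The leading block of order $s-1$ is therefore invertible there. Consequently, $\det(\mathcal T_DV)$ vanishes in $\{|\zeta|\le\rho\}$ only at the roots of $\pi$, a contradiction. ∎

*Local minimizers.* Fix parameters as in Lemma 5. By Rouché's theorem, the number of zeros of $\det\mathcal T_D$ in each disc, counted with multiplicity, is locally constant on $\mathcal D$.

Let $\mathcal D_{\mathcal I}\subseteq\mathcal D$ be the set where this number is one for the discs in $\mathcal I$ and zero for the others. These sets are disjoint, compact, relatively open, and invariant under $D\mapsto DO$. Since $D_{\mathcal I}\in\mathcal D_{\mathcal I}$, a minimizer of $F$ over $\mathcal D_{\mathcal I}$ has value at most $K_0\sqrt\alpha$. It thus lies in the interior of $\mathcal D$ and is a local minimizer of $F$.

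*Suboptimality.* Let $\mathcal I\ne\emptyset$, and let $D$ be such a minimizer. The polynomial $\det\mathcal T_D$ is real and has exactly one zero $\zeta$ in a disc centered on the real axis. Hence $\zeta$ is real, with $|\zeta|<1$.

Take a real unit vector $w$ with $\mathcal T_D(\zeta)w=0$. Then $b=Dw$ is nonzero, because $\det\mathcal T_D\not\equiv0$. As $A_0$ is nilpotent, we can define $z=(I-\zeta A_0)^{-1}b\neq0$. We have

$$z^s=\sum_j(\zeta/2)^jb^{s+j}=0 .$$

Since $b^i=0$ for $i<s$, the relation $z^i=b^i+\zeta\beta z^{i+1}$ gives $z^i=0$ for these indices as well. Thus $z\in Z$.

Put $b'=(A_0-\zeta I)z$ and $D'=D+(b'-b)w^\top$. Then

$$D'D'^\top-DD^\top=b'b'^\top-bb^\top=(1-\zeta^2)\,\mathcal S(zz^\top).$$

So $D'$ dominates $D$, and $|D'|<|D|$ by (8). Lemma 2 gives $F(D')<F(D)$. Each of the $2^h-1$ nonempty sets $\mathcal I$ therefore yields a spurious minimizer, and no two of them are orthogonally equivalent. ∎
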